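\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Correlated Equilibria in a Mean Field Advertising Duopoly:\\ The Limits of Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carmona and Dayan{\i}kl{\i} showed that their static advertising duopoly has a unique Nash Equilibrium (NE) when all parameter weights other than the advertising cost equal one. We determine how far this extends when the players can act on private, payoff-irrelevant signals. If the two companies have the same efficiency constant, the NE is the only Correlated Equilibrium (CE) for all values of the other parameters. No other ratio of the efficiency constants has this property. Next, for fixed efficiency constants and sufficiently cheap advertising, we find the exact threshold. Below it the CE is unique, and above it there is a CE in which the whole market always goes to one company or the other. Ratios up to $3$ always lie below this threshold, and $3$ cannot be improved. Finally, for equal efficiency constants and vanishing advertising cost, we prove an asymptotically sharp lower bound on the companies' total cost in Coarse Correlated Equilibria.
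\end{abstract}

{\small\textbf{AMS subject classifications.} 91A16, 91A10, 91A80}

\section{Problem Statement and Literature Review}

We study the advertising game of Carmona and Dayan{\i}kl{\i} \cite{CD}. Two companies, the \emph{major players}, choose how much to advertise. Many consumers, the \emph{minor players}, choose how to divide their purchases between the two products. Company $j$ turns advertising into market share with an efficiency constant $\rho_j$, and a common parameter $c$ measures the cost of advertising. After setting $\rho_1=\rho_2=1$ and giving unit values to the other weights, \cite[Theorem 4.3]{CD} proves that there is exactly one pure Nash Equilibrium (NE). That paper also notes that the market is never polarized in this equilibrium. It recommends a Multi-Leader-Follower Nash Equilibrium (MLF-NE), in which the companies spend less.

In practice, companies and consumers act on reports and rumors that the others do not see. Even when such signals carry no information about payoffs, they can support new outcomes. These are the Correlated Equilibria (CE) of Aumann \cite{Aumann}. If each player must decide whether to follow a recommendation before seeing it, one obtains the larger class of Coarse Correlated Equilibria (CCE) of Moulin and Vial \cite{MV}. We ask how far the uniqueness theorem of \cite{CD} can be pushed along this hierarchy, and how much further the companies' costs can be reduced.

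Uniqueness of CE is known for supermodular games with a unique NE \cite{MR}, for linear Cournot competition \cite{Liu}, and for games with a smooth strictly concave potential \cite{Neyman}. The closest general result is that of Ui \cite{Ui}, who derives it from Rosen's weighted monotonicity condition \cite{Rosen}. In the advertising game, more advertising attracts consumers, while more consumers discourage advertising. The game is therefore neither supermodular nor a potential game. It need not be monotone either, even at the NE (Remark~\ref{rem:monotone}). Correlated equilibria of mean field games were studied by Campi and Fischer \cite{CF}. Gains from coarse correlation were computed for quadratic games in \cite{MRS} and for mean field games in \cite{CCC,CCT}. To our knowledge, none of these results covers the present model.

Call a CE \emph{polarized} if, with probability one, all consumers buy only Product 1 or all buy only Product 2. We reach four conclusions. Each holds in the mean field game and for every number $N\ge2$ of consumers.
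\begin{enumerate}
\item If $\rho_1=\rho_2$, the NE is the only CE, whatever the other parameters are (Theorem~\ref{thm:equal}).
\item For every ratio $\rho_1/\rho_2\neq1$, some game with that ratio has a polarized CE, although its NE is unique and not polarized. In these examples $c$ is small and the $\rho_j$ are of order $\sqrt c$ (Theorem~\ref{thm:ratio}).
\item If all parameters but $c$ are fixed and $c$ is small, an explicit threshold separates uniqueness from polarization. The largest ratio that always guarantees uniqueness in this regime is $3$ (Theorem~\ref{thm:threshold}).
\item If $\rho_1=\rho_2$, we find the leading term, as $c\to0$, of the least total cost of the companies in a CCE (Theorem~\ref{thm:cce}). With the unit weights of \cite{CD} it is that of a cartel. The saving over the NE is then asymptotically three times the saving from the MLF-NE advertising levels.
\end{enumerate}
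Our uniqueness proofs multiply each player's optimality condition by a test function and add the results. This duality principle is classical \cite{HS,Myerson}, and monotonicity arguments correspond to linear test functions. The new ingredient is a family of nonlinear test functions adapted to the relative advertising term. The CCE in the fourth result has the companies advertise out of phase, a pattern studied in a dynamic model by Villas-Boas \cite{VB}.

Section~\ref{sec:N} recalls the model and defines the equilibrium notions, and Section~\ref{sec:mfg} gives the mean field version. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:comp} compares the resulting costs.

\section{N-Player Model}\label{sec:N}

The costs are those of \cite[Section 2]{CD}. The parameters $\beta,\eta,\epsilon,\rho_1,\rho_2,c$ are arbitrary positive numbers. By \emph{unit weights} we mean $\beta=\eta=\epsilon=\rho_1=\rho_2=1$.

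\subsection{Minor Players}

There are $N\ge2$ consumers. Their initial preferences $u_{0,i}$ are independent and privately known, with a common law $\mu_0$ on $[0,1]$. Suppose that the companies advertise at levels $u_1,u_2$, that consumer $i$ gives the fraction $u^c\in[0,1]$ of their purchases to Product 1, and that the other consumers give it the fraction $m$ on average. The cost of consumer $i$ is
\begin{equation}\label{eq:minor}
\frac\beta2(u^c-u_{0,i})^2+\frac\eta2(u^c-m)^2-(\alpha+u_1)u^c-(\alpha+u_2)(1-u^c)+\frac{(u^c)^2+(1-u^c)^2}{2}.
\end{equation}
The first two terms express loyalty and conformity. The quality constant $\alpha$ plays no role.

\subsection{Major Players}

Company $j$ chooses $u_j\ge0$. If Product 1 has market share $m$, the costs are
\begin{equation}\label{eq:major}
\begin{aligned}
J^1&=-\rho_1u_1(1-m)+\rho_2u_2m-\frac{u_1+\epsilon}{u_2+\epsilon}+\frac c2u_1^2,\\
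J^2&=-\rho_2u_2m+\rho_1u_1(1-m)-\frac{u_2+\epsilon}{u_1+\epsilon}+\frac c2u_2^2.
\end{aligned}
\end{equation}
The terms represent the flow of market share, relative advertising, and spending. Exchanging the two companies and the two products gives a game of the same form, and we use this symmetry freely.

\subsection{Equilibrium Notions}

A \emph{plan} consists of the following objects:
\begin{itemize}
\item a $\sigma$-field $\cG$, independent of the initial preferences, which contains all the signals;
\item nonnegative, square integrable, $\cG$-measurable advertising levels $U_1,U_2$;
\item consumer choices $X_i\in[0,1]$, where $X_i$ is $\cG\vee\sigma(u_{0,i})$-measurable.
\end{itemize}
Let $\bar X$ be the average of all the choices, and $\bar X_{-i}$ the average of those other than $X_i$. We evaluate \eqref{eq:minor} at $m=\bar X_{-i}$ and \eqref{eq:major} at $m=\bar X$, and we write
\[
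\bar\mu=\E[\bar X\mid\cG],\qquad D=U_1-U_2 .
\]

\begin{definition}[Correlated Equilibrium]\label{def:ce}
A plan is a CE if no company can lower its expected cost by replacing $U_j$ with a Borel function of $U_j$, and no consumer can do so by replacing $X_i$ with a Borel function of $(X_i,u_{0,i})$. It is polarized if $\bar\mu\in\{0,1\}$ almost surely. An NE is a CE with trivial $\cG$.
\end{definition}

\begin{definition}[Coarse Correlated Equilibrium]\label{def:cce}
A plan is a CCE if no company can lower its expected cost by replacing $U_j$ with a constant, and no consumer can do so by replacing $X_i$ with a Borel function of $u_{0,i}$.
\end{definition}

Every mixed equilibrium induces a CE. So does every equilibrium of a game in which the players first observe signals that are independent of the initial preferences.

\section{Mean Field Game Formulation}\label{sec:mfg}

In the mean field game there is one representative consumer, still indexed by $i$. The initial preference $u_{0,i}\sim\mu_0$ is independent of $\cG$, which now contains the aggregate randomness. The choice $X_i$ is any $[0,1]$-valued random variable, so it may also depend on an idiosyncratic signal. The consistency condition is
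\[
\bar X=\bar X_{-i}=\bar\mu=\E[X_i\mid\cG].
\]
With this convention, Definitions~\ref{def:ce} and~\ref{def:cce} apply unchanged. Everything below covers both formulations.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Nash Equilibrium and a Reduced System}

We first compare an arbitrary CE with the NE. Let $\kappa=\beta+\eta+2$, and let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$. Each cost is a strictly convex quadratic in the player's own action. Minimizing its conditional expectation shows that a plan is a CE if and only if
\begin{gather}
cU_1=\E\Big[\rho_1(1-\bar\mu)+\frac1{U_2+\epsilon}\,\Big|\,U_1\Big],\qquad
cU_2=\E\Big[\rho_2\bar\mu+\frac1{U_1+\epsilon}\,\Big|\,U_2\Big],\label{eq:obey}\\
X_i=\Pi\Big(\kappa^{-1}\,\E\big[\beta u_{0,i}+\eta\bar X_{-i}+D+1\,\big|\,X_i,u_{0,i}\big]\Big).\label{eq:obeyc}
\end{gather}
In particular, $0\le cU_j\le\rho_j+1/\epsilon$ in every CE.

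\begin{proposition}\label{prop:ne}
There is exactly one NE. Denote its actions by $u_1^*,u_2^*,X_i^*$ and its market share by $\bar\mu^*$, and put $v_j=u_j^*+\epsilon$ and $d^*=v_1-v_2$.
\begin{enumerate}
\item[(i)] We have $0<\bar\mu^*<1$ and
\begin{equation}\label{eq:gap}
v_2-v_1\le(\beta+2)(1-\bar\mu^*)-1,\qquad v_1-v_2\le(\beta+2)\bar\mu^*-1 .
\end{equation}
\item[(ii)] In every CE, $\nu=\bar\mu-\bar\mu^*$ satisfies
\begin{equation}\label{eq:crowd}
(\beta+2)\,\E[\nu^2]\le(\beta+2)\operatorname{avg}_i\E[(X_i-X_i^*)^2]\le\E[\nu(D-d^*)].
\end{equation}
\item[(iii)] As $c\to0$ with the other parameters fixed,
\[
\bar\mu^*\to\pi:=\frac{\rho_1}{\rho_1+\rho_2},\qquad cv_j\to\bar\rho:=\frac{\rho_1\rho_2}{\rho_1+\rho_2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:ne}]
\textbf{Existence.} Put $a(m)=c\epsilon+\rho_1(1-m)$ and $b(m)=c\epsilon+\rho_2m$. For deterministic actions and share $m$, the conditions \eqref{eq:obey} read
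\begin{equation}\label{eq:det}
cv_1=a+1/v_2,\qquad cv_2=b+1/v_1 .
\end{equation}
Eliminating $v_2$ gives $cbv_1^2/(1+bv_1)=a$. The left side increases in $b$, and it increases from $0$ to $\infty$ in $v_1$. So there is a unique positive solution, and $v_1$ is continuous and decreasing in $m$. Likewise $v_2$ is increasing in $m$, so $d(m)=v_1-v_2$ is decreasing. The intermediate value theorem gives a solution $\bar\mu^*$ of
\[
m=\E\,\Pi\big((\beta u_{0,i}+\eta m+d(m)+1)/\kappa\big),
\]
and this defines an NE.

\textbf{Part (i).} If $\bar\mu^*>0$, then $u_{0,i}\le1$ gives $\kappa\bar\mu^*\le\beta+\eta\bar\mu^*+d^*+1$. This is the first inequality in \eqref{eq:gap}. If $\bar\mu^*=1$, it yields $v_1>v_2$. But \eqref{eq:det} implies $av_2=bv_1$, and $a(1)<b(1)$, a contradiction. The remaining claims follow by symmetry.

\textbf{Part (ii) and uniqueness.} Let $Y_i=X_i-X_i^*$ and $\nu_i=\E[Y_i\mid\cG]$. Since $(\Pi s-\Pi s')^2\le(\Pi s-\Pi s')(s-s')$, condition \eqref{eq:obeyc} gives
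\[
\kappa\,\E[Y_i^2]\le\E\big[Y_i\big(\eta(\bar X_{-i}-\bar\mu^*)+D-d^*\big)\big]
=\eta\,\E[\nu_i\bar\nu_{-i}]+\E[\nu_i(D-d^*)].
\]
For finite $N$ we used that the choices are independent given $\cG$. In the mean field game $\bar\nu_{-i}=\nu_i$. We now average over $i$ and use $\operatorname{avg}_i\nu_i=\nu$, $\operatorname{avg}_i\nu_i\bar\nu_{-i}\le\operatorname{avg}_i\nu_i^2$ and $\E[\nu_i^2]\le\E[Y_i^2]$. This proves \eqref{eq:crowd}. For any NE with share $m$, the right side of \eqref{eq:crowd} is $(m-\bar\mu^*)(d(m)-d^*)\le0$, so the NE is unique.

\textbf{Part (iii).} By \eqref{eq:obey}, $cu_1^*/\rho_1+cu_2^*/\rho_2\ge1$. By \eqref{eq:gap}, $|d^*|\le\beta+1$. Hence $v_1,v_2\to\infty$ and $cd^*\to0$, and the limits follow from \eqref{eq:det}.
\end{proof}

We now measure a CE relative to the NE. By \eqref{eq:det},
\[
\delta:=cv_1v_2-1=a(\bar\mu^*)v_2=b(\bar\mu^*)v_1>0 .
\]
Set $\tau=1/(1+\delta)$, $\theta=1-\tau$, and
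\[
x=\frac{U_1+\epsilon}{v_1},\quad y=\frac{U_2+\epsilon}{v_2},\quad
A=\frac{a(\bar\mu)}{a(\bar\mu^*)}=1-\frac{\rho_1v_2}{\delta}\nu,\quad
B=\frac{b(\bar\mu)}{b(\bar\mu^*)}=1+\frac{\rho_2v_1}{\delta}\nu .
\]
The variables $x,y$ are bounded and bounded away from $0$. We have $A,B\ge0$ and $\max(A,B)\ge1$. Conditions \eqref{eq:obey} become
\begin{equation}\label{eq:red}
\E[e_1\mid x]=\E[e_2\mid y]=0,\qquad e_1:=x-\theta A-\frac\tau y,\quad e_2:=y-\theta B-\frac\tau x .
\end{equation}
We also write
\[
\xi=1-\frac1x,\qquad\zeta=1-\frac1y,\qquad I_1=\E[(A-1)(x-1)],\qquad I_2=\E[(B-1)(y-1)].
\]
In this notation \eqref{eq:crowd} gives
\begin{equation}\label{eq:crowd2}
(\beta+2)\,\E[\nu^2]\le-\delta\Big(\frac{v_1}{\rho_1v_2}I_1+\frac{v_2}{\rho_2v_1}I_2\Big).
\end{equation}
We will use two elementary identities:
\begin{equation}\label{eq:elem}
e_1=(x-1)-\theta(A-1)+\tau\zeta,\qquad (x-1)-\xi=(x-1)\xi=x\xi^2 .
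\end{equation}
By \eqref{eq:crowd}, a CE with $x=y=1$ almost surely coincides with the NE.

\subsection{Uniqueness with Equal Efficiency Constants}

We proceed in two steps. The companies' conditions alone give two inequalities for $I_1$ and $I_2$. When $\rho_1=\rho_2$, these contradict \eqref{eq:crowd2} unless $\nu=0$. Define
\[
R=\frac{\tau}{\theta}\,\frac{(y-1/x)^2}{y}+By\zeta^2+A\xi^2\ \ge0 .
\]

\begin{proposition}\label{prop:key}
In every CE the following hold.
\begin{enumerate}
\item[(i)] $\E[(A-1)\xi]+I_2=\E[R]$.
\item[(ii)] $I_1+I_2\ge0$.
\item[(iii)] If $I_2\le0$, then $\E[(A-1)(y-1)]\le\frac12\E[(A-1)^2]$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\textbf{Part (i).} We have the pointwise identity
\[
\frac\xi x\,e_1+\zeta e_2=\theta\big[R-(A-1)\xi-(B-1)(y-1)\big].
\]
Indeed, on both sides the coefficient of $A$ is $-\theta\xi/x$, the coefficient of $B$ is $-\theta\zeta$, and the remaining terms equal $(y-1/x)(1-\tau/(xy))$. The left side has mean zero by \eqref{eq:red}.

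\textbf{Part (ii).} Since $\xi=(y-1/x)-(y-1)$ and $\theta+\tau=1$, we have $\xi^2\le(y-1/x)^2/\theta+(y-1)^2/\tau$. Therefore
\begin{equation}\label{eq:CS}
R\ge A\xi^2+\tau\xi^2/y\qquad\text{whenever }B\ge1 .
\end{equation}
By \eqref{eq:elem}, part (i) and the relation $\E[\xi e_1]=0$ can be written as
\[
I_1+I_2=\E[R+(A-1)x\xi^2],\qquad \theta I_1=\E[(\tau+\theta A)x\xi^2+\tau\xi\zeta].
\]
Take $\tau$ times the first identity plus the second, and add the same combination with the companies exchanged. If $R'$ denotes $R$ with the companies exchanged, the result is
\[
(1+\tau)(I_1+I_2)=\E\big[\tau R+\tau R'+Ax\xi^2+By\zeta^2+2\tau\xi\zeta\big].
\]
Where $B\ge1$, \eqref{eq:CS} bounds the integrand below by
\[
\tau^2\xi^2/y+y\zeta^2+2\tau\xi\zeta=(\tau\xi+y\zeta)^2/y\ge0 .
\]
Elsewhere $A\ge1$, and the symmetric bound applies.

\textbf{Part (iii).} Let $\Delta=y-1+\tau\xi=e_2+\theta(B-1)$. Then $\E[(y-1)\Delta]=\theta I_2\le0$, so
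\[
\E[\Delta^2]\le\tau\,\E[\xi\Delta].
\]
By \eqref{eq:red} and Jensen's inequality, $x\ge\tau\E[1/y\mid x]\ge\tau/\E[y\mid x]$. Since $\Delta=y-\tau/x-\theta$, this gives $\E[\Delta\mid x]\ge-\theta$. Write $\xi=\xi_0-(1/x-2)_+$ with $\xi_0=\max(\xi,-1)$, and use $\tau\xi_0\Delta\le\frac12\Delta^2+\frac12\tau^2\xi_0^2$. We obtain
\begin{equation}\label{eq:Delta}
\tfrac12\E[\Delta^2]\le\tau\,\E[g(x)],\qquad g(x):=\tfrac\tau2\xi_0^2+\theta(1/x-2)_+ .
\end{equation}
We claim that $\E[g(x)]\le\E[R]$.

First consider the event $\{x>1\}$, where $0<\xi<1$ and $g=\tau\xi^2/2$. If $A\ge1$, then $R\ge\xi^2\ge g$. If $B\ge1$ and $y\le2$, then $R\ge g$ by \eqref{eq:CS}. If $B\ge1$ and $y>2$, then $R\ge y\zeta^2\ge1/2\ge g$.

On the event $\{x\le1\}$, both $\xi_0^2/2$ and $(1/x-2)_+$ are at most $x\xi^2=x+1/x-2$. Hence, by \eqref{eq:red},
\[
\E[g(x)\one_{x\le1}]\le\E[x\xi^2\one_{x\le1}]=\E[(\theta A+\tau/y)\xi^2\one_{x\le1}].
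\]
On this event $(\theta A+\tau/y)\xi^2\le R$. If $B\ge1$, this follows from \eqref{eq:CS}. If $y\le1$, it follows from $1/x-y\ge|\xi|$. Otherwise $A\ge1$ and $y>1$, so $\theta A+\tau/y\le A$. This proves the claim.

Finally, part (i) and $I_2\le0$ give $\E[(A-1)\xi]\ge\E[R]$. Therefore
\begin{align*}
\E[(A-1)(y-1)]&=\E[(A-1)\Delta]-\tau\E[(A-1)\xi]\\
&\le\tfrac12\E[(A-1)^2]+\tfrac12\E[\Delta^2]-\tau\E[R].
\end{align*}
The last two terms have a nonpositive sum, by \eqref{eq:Delta} and the claim.
\end{proof}

\begin{theorem}\label{thm:equal}
If $\rho_1=\rho_2$, then for all $c,\epsilon,\beta,\eta$ and $\mu_0$ the NE is the only CE.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Write $\rho$ for the common value. By symmetry we may assume $r:=v_2/v_1\ge1$. From \eqref{eq:crowd2} and Proposition~\ref{prop:key}(ii),
\[
(\beta+2)\,\E[\nu^2]\le-\frac\delta\rho\Big(r-\frac1r\Big)I_2 .
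\]
If $I_2\ge0$, then $\nu=0$. Suppose that $I_2<0$. Since $B-1=-(A-1)/r$, Proposition~\ref{prop:key}(iii) gives $-I_2\le\E[(A-1)^2]/(2r)$. Substituting $A-1=-\rho v_2\nu/\delta$, we get
\[
(\beta+2)\,\E[\nu^2]\le\frac{\rho(v_2^2-v_1^2)}{2\delta}\,\E[\nu^2].
\]
On the other hand, \eqref{eq:gap} gives
\[
\rho(v_2^2-v_1^2)\le2\rho v_2(v_2-v_1)<2(\beta+2)\rho(1-\bar\mu^*)v_2<2(\beta+2)\delta .
\]
So $\nu=0$ in this case too. Thus $A=B=1$, and Proposition~\ref{prop:key}(i) yields $\E[R]=0$. Hence $x=y=1$.
\end{proof}

\begin{remark}\label{rem:monotone}
Linear test functions do not suffice. Let $\rho_1=\rho_2=\rho$ with $\rho\epsilon<1$, and let $\mu_0$ be symmetric about $1/2$, so that $u_1^*=u_2^*=u^*$. Keep the consumers at the NE and take $(u_1,u_2)=(2u^*,0)$. Then
\[
\sum_j(u_j-u^*)\,\partial_{u_j}J^j=u^*\Big(2cu^*-\frac1\epsilon+\frac1{2u^*+\epsilon}\Big),
\]
which is negative for small $c$ because $2cu^*\to\rho$. With any positive weights on the two companies, the weighted sum is negative at this point or at $(0,2u^*)$.
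\end{remark}

\subsection{Polarization with Unequal Efficiency Constants}

Next we show that Theorem~\ref{thm:equal} extends to no other ratio $\rho_1/\rho_2$. The following lemma reduces the construction of a polarized CE to the companies' conditions.

\begin{lemma}\label{lem:polar}
Let $(U_1,U_2,\bar\mu)$ be independent of the initial preferences, with $U_j\ge0$ and $\bar\mu\in\{0,1\}$. Suppose that \eqref{eq:obey} holds, $\E[D]=0$ and $\E[\bar\mu D]\ge\beta+1$. Then $X_i=\bar\mu$ defines a polarized CE, in which each company takes the market with positive probability.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
We have $\E[(1-\bar\mu)D]=-\E[\bar\mu D]$. So both values of $\bar\mu$ occur, $\E[D\mid\bar\mu=1]\ge\beta+1$ and $\E[D\mid\bar\mu=0]\le-\beta-1$. The argument of $\Pi$ in \eqref{eq:obeyc} is then at least $1$ when $\bar\mu=1$, and at most $0$ when $\bar\mu=0$.
\end{proof}

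\begin{theorem}\label{thm:ratio}
Fix $\beta,\eta,\epsilon,\mu_0$ and a positive ratio $\lambda\ne1$. There are $\varrho_1=\lambda\varrho_2>0$ such that, for all sufficiently small $c$, the game with $\rho_j=\varrho_j\sqrt c$ has a polarized CE.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $\Lambda=(\sqrt\lambda+1/\sqrt\lambda)/2>1$, and let $w_0>1$ solve $w_0-1/w_0=\varrho_1\varrho_2/(\varrho_1+\varrho_2)$. Choose $\varrho_1=\lambda\varrho_2$ so small that $w_0^2<\Lambda$. Then choose $\gamma\in(0,1)$ with $\gamma\Lambda>w_0^2$.

In terms of $W_j=\sqrt c\,(U_j+\epsilon)$ and $e=\epsilon\sqrt c$, conditions \eqref{eq:obey} are
\begin{equation}\label{eq:W}
W_1=e+\E[\varrho_1(1-\bar\mu)+1/W_2\mid W_1],\qquad W_2=e+\E[\varrho_2\bar\mu+1/W_1\mid W_2].
\end{equation}
Let $S_1,S_2$ be uniform random signs with $\E[S_1S_2]=\gamma$. Put
\[
W_1=w+t\sqrt{\varrho_1}\,S_1,\qquad W_2=w-t\sqrt{\varrho_2}\,S_2,
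\]
and let $\bar\mu\in\{0,1\}$ satisfy
\begin{equation}\label{eq:prob}
\mathbb P(\bar\mu=1\mid S_1,S_2)=p+\frac{(s_1-\gamma s_2)S_1+(s_2-\gamma s_1)S_2}{1-\gamma^2}.
\end{equation}
Then $\E[\bar\mu\mid S_j]=p+s_jS_j$. With $m_j=w^2-t^2\varrho_j$ we have $1/W_1=(w-t\sqrt{\varrho_1}S_1)/m_1$ and $1/W_2=(w+t\sqrt{\varrho_2}S_2)/m_2$. So \eqref{eq:W} holds provided that
\begin{gather}
w=e+\varrho_1(1-p)+\frac w{m_2},\qquad w=e+\varrho_2p+\frac w{m_1},\label{eq:wp}\\
s_1=\frac t{\varrho_1}\Big(\frac{\gamma\sqrt{\varrho_2}}{m_2}-\sqrt{\varrho_1}\Big),\qquad
s_2=\frac t{\varrho_2}\Big(\frac{\gamma\sqrt{\varrho_1}}{m_1}-\sqrt{\varrho_2}\Big).\label{eq:s}
\end{gather}
At $t=e=0$, system \eqref{eq:wp} has the solution $w=w_0$, $p=\varrho_1/(\varrho_1+\varrho_2)$. Its Jacobian determinant in $(w,p)$ has absolute value $(1+w_0^{-2})(\varrho_1+\varrho_2)$. The implicit function theorem therefore gives a continuous solution for small $(t,e)$, and we define $s_1,s_2$ by \eqref{eq:s}. For small $(t,e)$ the $W_j$ are positive and \eqref{eq:prob} lies in $(0,1)$. Then \eqref{eq:W} gives $W_j>e$, that is, $U_j>0$.

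We have $\E[D]=0$ and
\[
\sqrt c\;\E[\bar\mu D]=t\sqrt{\varrho_1}\,s_1+t\sqrt{\varrho_2}\,s_2\ge2t^2\Big(\frac{\gamma\Lambda}{w^2}-1\Big).
\]
Fix a small $t>0$ and let $c\to0$. The right side stays above a positive constant, so Lemma~\ref{lem:polar} applies.
\end{proof}

\subsection{The Exact Threshold for Cheap Advertising}

In Theorem~\ref{thm:ratio} the efficiency constants shrink with $c$. We now keep them fixed. For $h>0$ define
\[
\pi_*(h)=\min_{0<t\le1}\frac{(t+h)(1-t+t^2)}{(1+h)\,t}.
\]

\begin{theorem}\label{thm:threshold}
Fix $\beta,\eta,\epsilon,\mu_0$ and $\rho_1\ge\rho_2$. Let $\pi=\rho_1/(\rho_1+\rho_2)$ and $h=\epsilon\bar\rho=\epsilon\rho_1\rho_2/(\rho_1+\rho_2)$.
\begin{enumerate}
\item[(i)] If $\pi<\pi_*(h)$, then for all sufficiently small $c$ the NE is the only CE.
\item[(ii)] If $\pi>\pi_*(h)$, then for all sufficiently small $c$ there is a polarized CE.
\end{enumerate}
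Case (i) holds whenever $\rho_1\le3\rho_2$. If $\rho_1>3\rho_2$, case (ii) holds for all sufficiently small $\epsilon$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For the last two claims, note that $(t+h)/((1+h)t)\ge1$ with equality only at $t=1$. Also $1-t+t^2\ge3/4$ with equality only at $t=1/2$. Together with the choice $t=1/2$, this gives
\[
\frac34<\pi_*(h)\le\frac34\cdot\frac{1+2h}{1+h},
\]
and both claims follow. We prove (i) in Steps 1--3 and (ii) in Step 4.

\medskip\noindent\textbf{1. A test function.}
Let $\lambda_1=\rho_2v_1^2/(\rho_2v_1^2+\rho_1v_2^2)$ and $\lambda_2=1-\lambda_1$. By \eqref{eq:crowd2}, every CE satisfies $\lambda_1I_1+\lambda_2I_2\le0$. By Proposition~\ref{prop:ne}(iii), $\lambda_2\to\pi$ and $\tau\to0$ as $c\to0$. Since $0\le cU_j\le\rho_j+1/\epsilon$, there are constants $\lambda_0,M>0$ such that, for all small $c$ and every CE,
\[
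\lambda_1,\lambda_2\ge\lambda_0,\qquad x,\ y,\ \tau/x,\ \tau/y\le M .
\]
Fix $\sigma\in(0,1)$, to be chosen below, and define
\[
\psi(x)=\begin{cases}x-1,&x\le1,\\ \sigma(x-1)+(1-\sigma)(1-1/x),&x>1,\end{cases}
\]
\[
f(x,A)=\begin{cases}(x-1)^2,&x\le1,\\ \sigma(x-1)^2+(1-\sigma)(\tau+\theta A)(x-1)^2/x,&x>1.\end{cases}
\]
By \eqref{eq:elem}, the relation $\E[\psi(x)e_1]=0$ reads $\theta I_1=\E[f(x,A)+\tau\psi(x)\zeta]$. The symmetric relation holds for $I_2$. Hence
\begin{equation}\label{eq:F}
\E[F]\le0,\qquad F:=\lambda_1f(x,A)+\lambda_2f(y,B)+\tau\lambda_1\psi(x)\zeta+\tau\lambda_2\psi(y)\xi .
\end{equation}

\medskip\noindent\textbf{2. Isolating the events on which a company is almost silent.}
Put $K=1/(\sigma\lambda_0)$, and take $c$ so small that $K\tau<1$. Let $E_1=\{x<K\tau\}$ and $E_2=\{y<K\tau\}$.

We have $f(x,A)\ge\sigma(x-1)^2$ and $|\psi(x)|\le|x-1|$. Outside $E_1\cup E_2$, the last two terms of $F$ have total absolute value at most $|x-1||y-1|/K$. Therefore
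\begin{equation}\label{eq:good}
F\ge\tfrac12\sigma\lambda_0\big((x-1)^2+(y-1)^2\big)\qquad\text{outside }E_1\cup E_2 .
\end{equation}
On $E_1\cup E_2$ we claim that $F\ge\one_{E_1}F_1+\one_{E_2}F_2$, where
\[
F_1=\lambda_1(1-x)^2-\tau+\lambda_2\one_{y>1}\Big(f(y,B)-\frac\tau x\psi(y)\Big)
\]
and $F_2$ is defined symmetrically. If $x,y\le1$, this holds because the last two terms of $F$ are nonnegative. On $E_1\cap\{y>1\}$ it holds because $\psi(x)\zeta\ge-1$ and $\xi\ge-1/x$. The remaining case is symmetric.

\medskip\noindent\textbf{3. The conditional estimate.}
Below, $o(1)$ refers to $c\to0$ with $\sigma$ fixed, uniformly over all CE and on $E_1$. On $E_1$, \eqref{eq:red} gives $\theta\E[A\mid x]\le K\tau$, and hence $\E[1-\bar\mu\mid x]=o(1)$. Also $\lambda_2(\tau+\theta B)=\bar\mu+o(1)$. So, with a constant $C$ depending only on $M$,
\[
\E[F_1\mid x]\ge1-\pi+\E\Big[\one_{y>1}\Big(y\zeta^2-\pi\frac\tau x\zeta\Big)\,\Big|\,x\Big]-C\sigma-o(1).
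\]
Let $s=\min(1,1/y)$ and $t=\E[s\mid x]\in(0,1]$. We have $\one_{y>1}\zeta=1-s$. We also have $\one_{y>1}y\zeta^2=(1-s)^2/s$, which is convex in $s$. Since $\theta A\ge\epsilon/v_1$, \eqref{eq:red} gives
\[
x/\tau\ge t+\epsilon cv_2=t+h+o(1).
\]
By Jensen's inequality, on $E_1$,
\begin{align*}
\E[F_1\mid x]&\ge1-\pi+\frac{(1-t)^2}{t}-\pi\,\frac{1-t}{t+h}-C\sigma-o(1)\\
&=\frac{1-t+t^2}{t}-\pi\,\frac{1+h}{t+h}-C\sigma-o(1)\\
&\ge\pi_*(h)-\pi-C\sigma-o(1).
\end{align*}
The same bound holds for $\E[F_2\mid y]$ on $E_2$, with $1-\pi\le\pi$ in place of $\pi$. Choose $\sigma$, and then $c$, so small that both bounds are positive. Then \eqref{eq:F} and \eqref{eq:good} force $\mathbb P(E_1)=\mathbb P(E_2)=0$ and $x=y=1$. This proves (i).

\medskip\noindent\textbf{4. The construction.}
Suppose that $\pi>\pi_*(h)$. Let $t$ attain the minimum that defines $\pi_*(h)$. Put $z=\bar\rho/t$ and $\ell=1/(z+c\epsilon)$, and consider four states:
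\begin{center}
\begin{tabular}{cccc}
\toprule
probability&$U_1$&$U_2$&$\bar\mu$\\
\midrule
$qr$&$\ell$&$z/c$&$1$\\
$q(1-r)$&$n_1/c$&$z/c$&$0$\\
$(1-q)p$&$n_1/c$&$n_2/c$&$1$\\
$(1-q)(1-p)$&$n_1/c$&$n_2/c$&$0$\\
\bottomrule
\end{tabular}
\end{center}
The choice of $\ell$ gives \eqref{eq:obey} at $U_1=\ell$. Write $\iota(s)=c/(s+c\epsilon)$. The other three conditions in \eqref{eq:obey}, and the condition $\E[D]=0$, are
\begin{align*}
z&=r\big(\rho_2+1/(\ell+\epsilon)\big)+(1-r)\iota(n_1),\\
n_2&=\rho_2p+\iota(n_1),\\
(1-qr)n_1&=q(1-r)\big(\rho_1+\iota(z)\big)+(1-q)\big(\rho_1(1-p)+\iota(n_2)\big),\\
(1-qr)n_1+qrc\ell&=qz+(1-q)n_2 .
\end{align*}
At $q=c=0$ this is a nonsingular affine system in $(r,p,n_1,n_2)$, with solution
\[
r_0=\frac{\pi(t+h)}{t(t+h+\pi)},\qquad p=\pi,\qquad n_1=n_2=\bar\rho .
\]
The implicit function theorem gives a continuous solution for small $(q,c)$. Along it, $c\,\E[\bar\mu D]$ is given by
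\[
g(q,c)=qr(c\ell-z)+(1-q)p(n_1-n_2).
\]
At $c=0$ the fourth equation gives $n_1-n_2=q(z-n_2+rn_1)$. Hence
\[
\lim_{q\to0}\frac{g(q,0)}{qz}=\pi(1-t)-r_0(1-\pi t)
=\frac{\pi\big[\pi t(1+h)-(t+h)(1-t+t^2)\big]}{t(t+h+\pi)}>0 .
\]
In particular $r_0<\pi(1-t)/(1-\pi t)<1$. So the four probabilities are positive for small $q,c>0$. Fix a small $q>0$ with $g(q,0)>0$. Then $\E[\bar\mu D]=g(q,c)/c\to\infty$ as $c\to0$, and Lemma~\ref{lem:polar} proves (ii).
\end{proof}

\begin{remark}
Start from unit weights and change only $\rho_2$, to $1/5$. Then $\pi=5/6$ and $h=1/6$, and $t=3/5$ gives $\pi_*(h)\le437/525<\pi$. So this game has a polarized CE for all small $c$.
\end{remark}

\subsection{A Sharp Lower Bound on Costs in Coarse Correlated Equilibria}

We return to $\rho_1=\rho_2=\rho$ and put $k=\rho\epsilon$. Theorem~\ref{thm:equal} shows that no CE reduces the companies' costs, so we turn to CCE. For $p\in[0,1]$ and $z,w\ge0$ let
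\begin{align*}
T&=p\Big(z-\frac{z^2}2\Big)-(1-p)w^2,\\
G&=T+\frac k2\big(pz+2(1-p)w\big)-\frac{(k+p)^2}4\\
&=\frac{p(4-k^2-2p)}8-\frac p2\Big(z-1-\frac k2\Big)^2-(1-p)\Big(w-\frac k2\Big)^2,
\end{align*}
and define $\Gamma(k)=\max\{T:G\ge0\}$. Projecting $z$ onto $[1,1+k/2]$ and $w$ onto $[0,k/2]$ decreases neither $T$ nor $G$. We may therefore restrict $(p,z,w)$ to this compact box, and the maximum is attained.

\begin{theorem}\label{thm:cce}
Fix $\beta,\eta,\epsilon,\mu_0$ and $\rho_1=\rho_2=\rho$. Then
\[
\lim_{c\to0}\ c\epsilon^2\inf_{\mathrm{CCE}}\E[J^1+J^2]=-\Gamma(\rho\epsilon).
\]
On the same scale, the total cost of the NE tends to $(\rho\epsilon)^2/4$, and the cartel cost $\min_{u_1,u_2}(J^1+J^2)$ tends to $-1/2$. The limit equals the cartel value if and only if $\rho\epsilon\le1$. It equals the NE value if and only if $\rho\epsilon\ge2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cce}]
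\textbf{1. The two benchmarks.} The market share terms cancel in $J^1+J^2$. With $u=\max(u_1,u_2)$,
\begin{equation}\label{eq:cartel}
J^1+J^2\ge\frac c2u^2-\frac u\epsilon-2\ge-\frac1{2c\epsilon^2}-2 .
\end{equation}
The pair $(1/(c\epsilon),0)$ attains this bound to within $2$. The NE value follows from Proposition~\ref{prop:ne}(iii).

We have $T\le1/2$, with equality only at $p=z=1$, where $G=(1-k^2)/4$. So $\Gamma(k)=1/2$ exactly when $k\le1$. If $k\ge2$, then $G\ge0$ forces $p=0$ and $w=k/2$, so $\Gamma(k)=-k^2/4$. If $k<2$, the point $(p,1+k/2,k/2)$ with small $p>0$ has $G>0$ and $T>-k^2/4$.

\medskip\noindent\textbf{2. The lower bound.} For a plan, put $z_j=c\epsilon U_j$ and $\omega_j=\epsilon/(U_j+\epsilon)$. Then
\[
c\epsilon^2\,\E[J^1+J^2]=-H+O(c),\qquad H:=\E\Big[z_1\omega_2+z_2\omega_1-\frac{z_1^2+z_2^2}2\Big].
\]
All $O(c)$ terms in this step are uniform in the plan. Let $q_1=k(1-\bar\mu)+\omega_2$ and $q_2=k\bar\mu+\omega_1$. Optimizing over constant deviations shows that the companies' CCE conditions are
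\begin{equation}\label{eq:coarse}
\E[z_jq_j-z_j^2/2]\ge\tfrac12(\E[q_j])^2,\qquad j=1,2 .
\end{equation}
A consumer's cost is $-X_iD-U_2-\alpha$ plus a term in $[0,(\beta+\eta+1)/2]$. In a CCE, the deviation to $1/2$ therefore gives $\E[(\bar\mu-\frac12)(z_1-z_2)]\ge-O(c)$. Adding the two conditions \eqref{eq:coarse}, we obtain
\begin{equation}\label{eq:sum}
H+\frac k2\E[z_1+z_2]\ge\frac14\big(k+\E[\omega_1+\omega_2]\big)^2-O(c).
\end{equation}
Let $\omega=\max(\omega_1,\omega_2)$, and note that $\omega\min(z_1,z_2)\le c\epsilon^2$. Define $p,z,w$ by
\[
p=\E[\omega],\qquad pz=\E[\omega\max(z_1,z_2)],\qquad 2(1-p)w=\E[(1-\omega)(z_1+z_2)],
\]
with $w=0$ if $p=1$. Then
\[
\E[z_1\omega_2+z_2\omega_1]\le pz+c\epsilon^2,\qquad \E[z_1+z_2]\le pz+2(1-p)w+c\epsilon^2 .
\]
The Cauchy--Schwarz inequality gives $\E[z_1^2+z_2^2]\ge pz^2+2(1-p)w^2$. Hence $H\le T+O(c)$, and \eqref{eq:sum} yields $G\ge-O(c)$. After projecting onto the box, compactness gives $\limsup H\le\Gamma(k)$ along every sequence of CCE with $c\to0$.

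\medskip\noindent\textbf{3. Attainment.} For $k\ge2$ the NE attains the bound. Let $k<2$, and take a point of the box with $G>0$. It has $p>0$. By continuity there is a number $d_0$, independent of $c$, such that
\[
X_i=\Pi\big((\beta u_{0,i}+\eta/2+d_0+1)/\kappa\big)
\]
has mean $1/2$. Let $(z_1,z_2)$ take the values $(z,0)$, $(0,z)$ and $(w,w)$ with probabilities
\[
\frac p2+\frac{c\epsilon d_0}{2z},\qquad\frac p2-\frac{c\epsilon d_0}{2z},\qquad1-p .
\]
We may assume $w>0$, by an arbitrarily small change of $w$. Then $\bar\mu=1/2$ and $\E[D]=d_0$, so $X_i$ is optimal among functions of $u_{0,i}$. As $c\to0$, the slack in each condition \eqref{eq:coarse} tends to $G/2>0$, and $H\to T$. So the plan is a CCE for small $c$.

Finally, $T$ and $G$ are concave in the coordinates $(p,pz,(1-p)w)$. Mixing a maximizer with the strictly feasible point of Step 1 shows that $\sup\{T:G>0\}=\Gamma(k)$.
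\end{proof}

\section{Comparison with the Multi-Leader-Follower Advertising Levels}\label{sec:comp}

Take unit weights, so that $\rho\epsilon=1$. The advertising levels recommended in \cite[Proposition 4.4]{CD} solve the first order conditions
\[
\Big(c+\frac23\Big)u_1=\frac{2-\E[u_{0,i}]}3+\frac1{u_2+1},\qquad
\Big(c+\frac23\Big)u_2=\frac{1+\E[u_{0,i}]}3+\frac1{u_1+1}.
\]
We use these levels only as a cost benchmark, and do not rely on their being an equilibrium. They are at most $5/2$, so their total cost stays bounded as $c\to0$. Relative to the NE they save $(1+o(1))/(4c)$. By Theorem~\ref{thm:cce}, a CCE can save $(3+o(1))/(4c)$. By \eqref{eq:cartel}, no arrangement of any kind saves more at leading order.

For example, let $c=0.01$ and $\E[u_{0,i}]=1/2$. A fair coin selects one company to advertise at level $L=103$ while the other does not advertise. The consumers do not see the coin and choose $X_i=(u_{0,i}+3/2)/4$. Condition \eqref{eq:coarse} becomes
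\[
\frac{3L}4-\frac{cL^2}4\ge\frac1{2c}\Big(1+\frac1{2(L+1)}\Big)^2 .
\]
It holds because the left side is $50.7275$ and the right side is below $50.49$. The rounded costs are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
&advertising level&expected cost per company\\
\midrule
NE, which is the only CE&$51.89$&$12.46$\\
MLF-NE levels of \cite{CD}&$1.36$&$-0.99$\\
Coin toss CCE&$103$ or $0$&$-25.48$\\
Lower bound \eqref{eq:cartel} on the average cost&&$-26$\\
\bottomrule
\end{tabular}
\end{center}
In this CCE the companies do not need to anticipate how consumers react to a deviation. They do need to commit to the coin before it is tossed.

\section{Conclusion}

The assumption $\rho_1=\rho_2$, made in \cite{CD} for simplicity, is the only condition on the ratio $\rho_1/\rho_2$ that makes the NE the unique CE for all values of the remaining parameters. For fixed parameters and sufficiently cheap advertising, the boundary is instead $\pi=\pi_*(h)$, and beyond it private signals can hand the whole market to either company. With equal efficiency constants and vanishing advertising cost, coarse correlation reaches the cartel cost at leading order when $\rho\epsilon\le1$, and gains nothing at that order when $\rho\epsilon\ge2$.

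We have not decided the boundary case $\pi=\pi_*(h)$. We have also not determined the full set of costs $c$ at which the CE is unique when $\rho_1\ne\rho_2$.

\end{document}
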